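\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ivv}{\textup{\texttt{IVV}}}
\newcommand{\ch}{\textup{\texttt{children}}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Optimal Resale-Proof Referral Auctions on Trees\\ and a Revenue Threshold at Branching Factor $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an auction on a network, buyers hear of the sale only from other buyers. An agent who controls the access to a part of the network can therefore bid on its behalf and resell the item there on her own terms. We ask how much a seller can earn when every agent has this option. For one item on a tree, with independent private valuations and neighbor sets, we show that a level-by-level referral auction with iterated virtual valuations is revenue-optimal among all randomized Bayesian \emph{resale-proof} mechanisms.

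Our main result is a sharp threshold for this optimal revenue. Let the valuations be i.i.d.\ and the degrees bounded. If every node above the last level has at least $b>e$ neighbors in expectation, then for every monotone hazard rate (MHR) distribution the seller earns a constant fraction of the expected highest valuation in the network, at any depth. If every node has at most $b<e$ neighbors in expectation and the valuations are exponential, then the revenue of every resale-proof mechanism is bounded independently of the size of the network. On Galton--Watson trees without dead ends and with mean $b>e$, we also find the seller's share. For every MHR distribution it is at least $1-1/\ln b-\varepsilon$ at all but $O(\log D)$ of the first $D$ depths. It tends to exactly $1-1/\ln b$ for exponential valuations, and to $1$ for bounded valuations.
\end{abstract}

\section{Introduction}

A seller who can address all potential buyers of an item knows from Myerson~\cite{myerson} how to sell it. On a social network most buyers are out of her reach, and they learn of the sale only if other buyers tell them. \emph{Diffusion auctions}~\cite{li17,li20} make this forwarding incentive compatible. Their promise is that the seller can profit from the whole network, and not only from her own neighbors.

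Bhattacharya, Dave, Dey and Nath~\cite{bddn} introduced \emph{referral auctions}, which are modeled on multi-level marketing. The item travels down the referral tree. Each agent on its path buys it from her parent, and either keeps it or auctions it among the subtrees of her children. They optimized revenue within this class for i.i.d.\ MHR valuations, and asked what happens for other priors and for mechanisms outside the class.

Their construction raises a further question. Every intermediary in a referral auction is herself a seller, yet she is assumed to run the auction that the designer prescribes. She need not do so. As the only channel to her subtree, she can make her own terms a condition of the invitation. She can also fabricate the reports of her subtree, win the item, and resell it privately. The usual notions of truthfulness do not cover these deviations.

When every agent can act in this way, each level of the network adds a monopoly markup. Each level also multiplies the number of buyers. The value of a large network to the seller depends on which of the two effects is stronger. We show that for MHR valuations the dividing line is a branching factor of $e=2.718\ldots$

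\subsection{Our contributions}

We first find the optimal mechanism and then determine its revenue. Throughout, the network is a tree and the types are independent, with known distributions. The results in items 2--4 assume i.i.d.\ valuations and bounded degrees. The benchmark is $\SW$, the expected highest valuation in the network. It bounds the revenue of every individually rational mechanism, including Myerson's auction with all agents as direct bidders.

\begin{enumerate}
\item We define \emph{resale-proofness} (Definition~\ref{def:rp}) and show that a deterministic level-by-level auction, \ivv, maximizes revenue among all resale-proof mechanisms (Theorem~\ref{thm:opt}). The valuation distributions may be non-identical and irregular, and the network may be random.

\item If the network spreads at a rate $b>e$, then \ivv\ earns a constant fraction of $\SW$ for every MHR distribution, and the constant does not depend on the depth (Theorem~\ref{thm:above}). This covers every prior in which each node above the last level has at least $b$ neighbors in expectation. It also covers the truncations of every infinite tree with branching number above $e$.

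\item For exponential valuations, a buyer $k$ hops away counts as $e^{-k}$ of a buyer in the upper tail of the seller's demand (Theorem~\ref{thm:law}). Hence, if each node has at most $b<e$ neighbors in expectation, every resale-proof mechanism earns $O(1)$ (Corollary~\ref{cor:below}). For a generalized Pareto distribution with shape $\xi<1$, the constant $e$ is replaced by $(1-\xi)^{-1/\xi}$.

\item On Galton--Watson trees without dead ends, with mean $b>e$, the seller's worst-case share over MHR distributions is $1-1/\ln b$, in the following sense (Theorem~\ref{thm:share}). Every MHR distribution gives this share, up to $\varepsilon$, at all but $O(\log D)$ of the first $D$ depths, and the exponential distribution gives exactly this share in the limit. Every bounded distribution gives a share tending to $1$. For uniform valuations the share tends to $1$ if and only if $b\ge2$.
\end{enumerate}

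The difficulty in items 2 and 4 is that the optimal auction takes virtual valuations once at every level. This operation differentiates the revenue curve and then irons it. It preserves neither the MHR property nor regularity, so the known bounds for one intermediary cannot be iterated. We read the operation backwards, where it is an average. The result is a potential function under which one reseller costs a factor of about $e$ in demand, for \emph{every} distribution (Lemma~\ref{lem:markup}).

\subsection{Related work}

Diffusion auctions were introduced by Li et al.~\cite{li17}. The truthful ones are characterized in~\cite{li20} and, with randomization, in~\cite{bddn}. Zhang, Zheng and Zhao~\cite{zzz} show that no truthful mechanism is revenue-optimal on all networks at once, and give an approximation whose ratio depends on the distribution. Huang et al.~\cite{huang} tune a reserve price and obtain a ratio that depends on the number of the seller's neighbors. Sybil attacks and forms of collusion are treated in~\cite{chen,pdm}. To our knowledge, none of these works lets every intermediary design her own resale mechanism.

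Such intermediaries do appear in work on advertising exchanges, starting with Feldman et al.~\cite{feldman}. The closest paper is by Balseiro, Candogan and Gurkan~\cite{bcg}, who compute an equilibrium of a multi-tier network of intermediaries within a restricted class of mechanisms. The idea that each intermediary passes a virtual valuation upstream comes from this literature and from the analysis of hierarchies by McAfee and McMillan~\cite{mm}. Theorem~\ref{thm:opt} shows that this recursion is optimal among all resale-proof mechanisms, at any depth and with private neighbor sets. For one layer of intermediaries, Aggarwal et al.~\cite{abgp} and Liu et al.~\cite{liu} prove constant-factor revenue guarantees. The one-step losses $e$ and $(1-\xi)^{-1/\xi}$ appear in their bounds, and Liu et al.\ show that randomization does not help the seller against one intermediary. We know of no earlier guarantee for an unbounded number of such layers with general MHR valuations. Manea~\cite{manea} studies resale on networks under complete information.

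Our incentive notion follows models of collusion in which one agent offers a side contract to another~\cite{flm,mt}. The requirement that a deviation be immune to further deviations is borrowed from coalition-proof equilibrium~\cite{bpw}.

A threshold in the branching factor is known for query incentive networks. Kleinberg and Raghavan~\cite{kr} show that fixed-payment contracts are cheap above branching factor $2$ and expensive below it. Cebrian et al.~\cite{cebrian} remove that threshold by using split contracts. In our setting the markups come from private valuations. No change of contract removes the threshold, since our upper bound holds for all resale-proof mechanisms.

\section{Basic Problem Setup}\label{sec:setup}

The potential links form a finite \emph{base tree} $B$ rooted at the seller $s$. The other nodes are the agents, and there is at least one. We write $|i|$ for the depth of node $i$, and $B_i$ for the subtree rooted at $i$, which we call her \emph{branch}.

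Agent $i$ has a private type $\theta_i=(v_i,r_i)$. Here $v_i\ge0$ is her valuation and $r_i\subseteq\ch(i)$ is the set of neighbors whom she can inform. The seller has $v_s=0$ and informs a random set $r_s\subseteq \ch(s)$. All the $v_i$ and $r_i$ are mutually independent, their distributions are commonly known, and the valuations have finite means. For $j\in\ch(i)$ we write $\rho_j=\Pr[j\in r_i]$ and assume $\rho_j>0$. The model includes known trees, Galton--Watson trees, and the random activation of edges used in the experiments of~\cite{bddn}.

An agent may report any $(\hat v_i,\hat r_i)$ with $\hat v_i\ge0$ and $\hat r_i\subseteq r_i$. She is \emph{reached} if every node on her path from $s$ informs the next one. A \emph{branch report} $\hat\tau$ for $B_i$ lists a type for $i$ and for every agent reached from $i$ along the listed neighbor sets. The true branch report is denoted by $\tau_i$.

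\begin{definition}[Mechanism]
A \emph{mechanism on $B_i$} maps each branch report to a winning probability $g_j$ and an expected payment $p_j\in\mathbb R$ for every agent $j\in B_i$. The probabilities sum to at most $1$, and agents who are not reached have $g_j=p_j=0$. A \emph{diffusion auction} is a mechanism on $B_s=B$.
\end{definition}

The utility of agent $j$ is $v_jg_j-p_j$. Mechanisms are measurable, and we assume that the expected payments below are finite. A mechanism on $B_i$ \emph{induces} a mechanism on $B_j$ for each child $j$: condition on $j\in r_i$ and average over the truthful reports outside $B_j$. By independence, this is the mechanism that the agents in $B_j$ face.

The revenue of a diffusion auction is $\E[\sum_j p_j]$ under truthful reports. We write $\SW$ for the expected maximum valuation of a reached agent, where an empty maximum is $0$.

\section{Design Desiderata}\label{sec:desiderata}

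A mechanism on $B_i$ is \emph{Bayesian incentive compatible} (BIC) for agent $i$ if, for each of her types, reporting it maximizes her expected utility when the others are truthful. It is \emph{interim individually rational} (IIR) for her if this expected utility is nonnegative. The expectations are over both the valuations and the neighbor sets of the others.

An agent who speaks for her whole branch can choose its report. What she can obtain from the rest of the world is summarized as follows.

\begin{definition}[Menu]
For a mechanism on $B_i$, let $X(\hat\tau)$ and $P(\hat\tau)$ be the total winning probability and the total payment of $B_i$ at the report $\hat\tau$. The \emph{menu} $\M$ of the mechanism is the closed convex hull of $(0,0)$ and all the pairs $(X(\hat\tau),P(\hat\tau))$. We write $u_\M(w)=\sup_{(x,y)\in\M}(wx-y)$ for $w\ge0$.
\end{definition}

Agent $i$ can replace a mechanism on $B_i$ by any other one whose menu is contained in $\M$. She collects the reports of her branch, sends upstream a possibly random report of her choice, and redistributes the item and the money. Her children, however, have the same power over their own branches. This leads to a definition by induction from the leaves.

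\begin{definition}[Resale-Proofness]\label{def:rp}
A mechanism on $B_i$ is \emph{stable below $i$} if the mechanism it induces on $B_j$ is resale-proof for every $j\in\ch(i)$. For an agent $i$, a mechanism on $B_i$ with menu $\M$ is \emph{resale-proof} if
\begin{enumerate}
\item it is stable below $i$, and BIC and IIR for $i$; and
\item no mechanism on $B_i$ that is stable below $i$ and has its menu contained in $\M$ gives $i$ a higher expected utility under truthful reports.
\end{enumerate}
A diffusion auction is \emph{resale-proof} if it is stable below $s$.
\end{definition}

\paragraph{Why resale-proofness?}
Truthfulness compares forwarding with staying silent. Resale-proofness also compares it with charging for access. It counts only the deviations that the descendants would actually follow, and it compares expected utilities before the deviator learns her type. It places no restriction on the form of the mechanism. Referral rewards, subsidies, lotteries and payments between distant agents are all allowed.

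\section{The Optimal Resale-Proof Auction}\label{sec:opt}

\subsection{Iterated virtual valuations}

The distributions that arise below have atoms and gaps, so we need ironed virtual valuations in full generality. For a nonnegative random variable $W$ with finite mean, define the demand and the monopoly profit at cost $c\ge0$ by
\[
Q_W(y)=\Pr[W\ge y],\qquad \Pi_W(c)=\max_{y\ge c}\,(y-c)\,Q_W(y).
\]
Let $m(c)$ be the least maximizer. In particular, $m(c)=c$ if $\Pi_W(c)=0$. The \emph{virtual valuation} of $W$ is the highest cost at which a monopolist serves a buyer of value $w$:
\[
\psi(w)=\sup\{c>0: m(c)\le w\},\qquad \sup\emptyset=0.
\]
A \emph{ray} is a set $[t,\infty)$ or $(t,\infty)$ with $0\le t\le\infty$. The next lemma is a form of the analysis of Myerson~\cite{myerson} and of Bulow and Roberts~\cite{br}. It is proved in the appendix.

\begin{lemma}\label{lem:vv}
The function $\psi$ is non-decreasing, $0\le\psi(w)\le w$, and the following hold.
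\begin{enumerate}[(a)]
\item $Q_{\psi(W)}(c)=Q_W(m(c))$ for $c>0$, and $\E(\psi(W)-c)^+=\Pi_W(c)$ for $c\ge0$.
\item $\E[(t-\psi(W))\one\{W\ge t\}]\le0$ for every $t\ge0$.
\item If $J\subseteq(0,\infty)$ is a ray, $I=\psi^{-1}(J)$ and $t=\inf I$, then $\E[(t-\psi(W))\one\{W\in I\}]=0$.
\end{enumerate}
\end{lemma}

Define the \emph{resale value} of each node, from the leaves up, by
\begin{equation}\label{eq:W}
W_i=\max\Big(\{v_i\}\cup\{\psi_j(W_j):j\in r_i\}\Big),
\end{equation}
where $\psi_j$ is the virtual valuation of the random variable $W_j$. The functions $\psi_j$ depend only on the prior. Since $\psi_j(w)\le w$, the resale value is at most the highest valuation in the branch.

Algorithm~\ref{alg:ivv} defines the \emph{iterated virtual valuation} auction. Like the auctions of~\cite{bddn}, it moves the item down the tree by bilateral sales. It differs from them in that a branch competes with its resale value instead of its highest valuation.

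\begin{algorithm}[t]
\caption{Iterated Virtual Valuation auction (\ivv)}\label{alg:ivv}
\KwIn{the reports $(\hat v_i,\hat r_i)$ of the reached agents; $\hat v_s=0$ and $\hat r_s=r_s$}
\KwOut{the winner (possibly none) and the payments}
Compute $W_i$ from the reports by \eqref{eq:W}, from the leaves up\;
Set $I_s=[0,\infty)$\;
\For{each reached node $i$, from the root down, and each $j\in\hat r_i$}{
Let $J_j$ be the set of $c\in I_i$ with $c>\hat v_i$ that beat $\psi_k(W_k)$ for all $k\in\hat r_i\setminus\{j\}$, with ties between siblings broken in a fixed order\;
Set $I_j=\psi_j^{-1}(J_j)$ and $t_j=\inf I_j$\;
}
Every agent $j$ with $W_j\in I_j$ buys the item from her parent at the price $t_j$\;
\end{algorithm}

Each $J_j$ is a ray in $(0,\infty)$, and the ray $I_j$ does not depend on the reports in $B_j$. If $W_j\in I_j$ for a child $j$ of $i$, then $W_i=\psi_j(W_j)\in I_i$, and no sibling of $j$ has this property. So the buyers form a path from $s$, and the last of them keeps the item. If $W_i\in I_i$ and no child buys, then $W_i=\hat v_i$.

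The algorithm can also be started at an agent $i$ with a given ray $I_i$, in which case she pays $t_i=\inf I_i$ to the outside when $W_i\in I_i$. We allow $I_i$ to be random and independent of the types in $B_i$, and call the resulting mechanism $\ivv(I_i)$. It induces $\ivv(I_j)$ on the branch of each child $j$.

\begin{theorem}[Optimal auction]\label{thm:opt}
For every prior as in \S\ref{sec:setup}, \ivv\ is resale-proof and gives every truthful agent a nonnegative utility ex post. Its revenue is $\Rev:=\E[W_s]$, and no resale-proof diffusion auction has a higher revenue.
\end{theorem}

\subsection{Example to illustrate the cost of resale}

Suppose that the seller knows one broker of value $0$, who knows one buyer with a uniform valuation on $[0,1]$. Posting the price $1/2$ to the buyer and paying the broker nothing is truthful in dominant strategies and earns $1/4$. It is not resale-proof: the broker can offer the item at $3/4$, buy it at $1/2$ when the offer is accepted, and earn $1/16$ in expectation. \ivv\ produces exactly these two prices and earns $1/8$. With $k$ brokers in a row, the resale value of the first one has demand $2^{-k}(1-y)$ on $(0,1]$, and the optimal revenue is $2^{-k}/4$. Only branching can offset this loss.

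\subsection{Proof of optimality}

\begin{lemma}\label{lem:bic}
In $\ivv(I_i)$, the truthful expected utility of agent $i$ with type $\theta_i$ is $\E[(W_i-t_i)^+\mid\theta_i]$. No other report gives her more, and her truthful utility is nonnegative ex post.
\end{lemma}

\begin{proof}
Let $i$ make any report, and let the others be truthful. For $j\in\hat r_i$, the ray $I_j$ is independent of $W_j$. By Lemma~\ref{lem:vv}(c), the expected payment of $j$ to $i$ is
\begin{equation}\label{eq:income}
\E[\psi_j(W_j)\one\{W_j\in I_j\}].
\end{equation}
So the expected utility of $i$ is $\E[(Y-t_i)\one\{i\text{ buys}\}]$, where $Y=v_i$ if she keeps the item and $Y=\psi_j(W_j)$ if she sells it to $j$. In both cases $Y$ is at most her true resale value $W_i$. If she is truthful, then $Y=W_i$ and she buys exactly when $W_i\in I_i$. This proves the first two claims.

If a truthful agent keeps the item, then $v_i=W_i\ge t_i$. If she sells it to $j$, then every $w\in I_j$ has $w\ge\psi_j(w)\ge t_i$, so $t_j\ge t_i$.
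\end{proof}

In the next lemma, $X=X(\tau_i)$ and $P=P(\tau_i)$ are the totals at the true report.

\begin{lemma}\label{lem:ind}
The following hold for every agent $i$.
\begin{enumerate}[(a)]
\item If a mechanism on $B_i$ with menu $\M$ is stable below $i$, then the expected utility of $i$ is at most $\E[W_iX-P]\le\E[u_\M(W_i)]$.
\item $\ivv(I_i)$ is resale-proof for every random ray $I_i$.
\item Every resale-proof mechanism on $B_i$ satisfies $\E[P]\le\E[\psi_i(W_i)X]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction from the leaves, and assume all three statements for the children of $i$.

\emph{Part (a).} Let $G_j$ be the total winning probability of $B_j$ for a child $j$. By (c) for $j$, the expected total payment of $B_j$ is at most $\E[\psi_j(W_j)G_j]$. The payment of $i$ is $P$ minus the payments of these branches. Her expected utility is therefore at most
\[
\E\Big[v_ig_i+\sum_{j\in r_i}\psi_j(W_j)G_j-P\Big]\le\E[W_iX-P].
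\]
The second inequality in (a) holds because $(X,P)\in\M$.

\emph{Part (b).} The mechanism is stable below $i$ by (b) for the children. It is BIC and IIR for $i$ by Lemma~\ref{lem:bic}. At every branch report, the branch either gets the item and pays $t_i$ in total, or gets nothing and pays nothing. So its menu $\M$ has $u_\M(w)\le\E(w-t_i)^+$. By (a), no deviation allowed in Definition~\ref{def:rp} gives $i$ more than $\E(W_i-t_i)^+$. By Lemma~\ref{lem:bic}, she already gets this much.

\emph{Part (c).} Let $\M$ be the menu and $u=u_\M$. If $\M$ had options with arbitrarily negative payments, then $i$ could take one for herself and offer her descendants nothing. This deviation is stable below $i$ by (b) for the children, with empty rays, and it would be profitable. Hence $u$ is finite and its supremum is attained.

The function $u$ is convex, $u(0)\ge0$, and its right derivative $u'$ takes values in $[0,1]$. Let $t\in[0,\infty]$ be an independent random variable with $\Pr[t\le w]=u'(w)$, so that $u(w)=u(0)+\E(w-t)^+$. Consider the deviation in which $i$ runs $\ivv([t,\infty))$ and also receives the lump sum $u(0)$. It is stable below $i$. At a report with resale value $w$, its totals are
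\[
\big(u'(w),\ wu'(w)-u(w)\big).
\]
This pair lies in $\M$. Indeed, the first coordinate of an optimal option at $w'>w$ is a subgradient of $u$ at $w'$. So these options converge to the pair as $w'\downarrow w$, and $\M$ is closed.

By Lemma~\ref{lem:bic}, the deviation gives $i$ the expected utility $\E[u(W_i)]$. Resale-proofness and (a) then force $W_iX-P=u(W_i)$ almost surely. Since also $u(w)\ge wX-P$ for all $w$, we get $X\le u'(W_i)$. Using $\psi_i(W_i)\le W_i$, we obtain
\begin{align*}
P-\psi_i(W_i)X&=(W_i-\psi_i(W_i))X-u(W_i)\\
&\le(W_i-\psi_i(W_i))\,u'(W_i)-u(W_i)\\
&=-u(0)+\E_t\big[(t-\psi_i(W_i))\one\{W_i\ge t\}\big].
\end{align*}
The expectation of the last line is at most $0$ by Lemma~\ref{lem:vv}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\ivv\ is resale-proof by Lemma~\ref{lem:ind}(b), and utilities are nonnegative by Lemma~\ref{lem:bic}. Formula \eqref{eq:income} also applies to the children of $s$, and summing it over $j\in r_s$ gives the revenue $\E[W_s]$. For any resale-proof diffusion auction, Lemma~\ref{lem:ind}(c) bounds the revenue by $\E[\sum_{j\in r_s}\psi_j(W_j)G_j]\le\E[W_s]$.
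\end{proof}

\section{Revenue Above the Threshold}\label{sec:above}

From now on, $|r_i|\le\Delta$ always holds. For a nonnegative random variable $W$ and $q\in(0,1]$, let
\[
V_W(q)=\sup\{y\ge0:Q_W(y)\ge q\}
\]
be the price that sells with probability at least $q$. We write $V_F$ when $W\sim F$.

A distribution $F$ is \emph{MHR} if it is continuous, $F(0)=0$, and $-\ln(1-F)$ is convex on $[0,\infty)$. Convexity gives, for $q\in(0,1)$ and $t\ge1$,
\begin{equation}\label{eq:mhr}
1-F(tV_F(q))\le q^t\qquad\text{and}\qquad V_F(q^t)\le tV_F(q).
\end{equation}

\begin{definition}[Rate of spread]
Let $B$ have depth $d$. The network \emph{spreads at rate $b$ with constant $A$} if there are weights $\omega_i\ge0$ with $\omega_s=1$ such that
\[
\omega_i=\sum_{j\in\ch(i)}\rho_j\omega_j\ \text{ whenever }|i|<d,\qquad\text{and}\qquad\omega_i\le Ab^{-|i|}\ \text{ for all }i.
\]
\end{definition}

If $\E|r_i|\ge b$ whenever $|i|<d$, this holds with $A=1$: give each child of $i$ the weight $\omega_i/\E|r_i|$. It also holds, with $A$ independent of $d$, for the first $d$ levels of an infinite tree whose branching number exceeds $b$. This is the description of the branching number by flows~\cite{lyons}.

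\begin{theorem}[Constant share above $e$]\label{thm:above}
For every $b>e$, $\Delta$ and $A$ there is a $\kappa>0$ with the following property. If the network spreads at rate $b$ with constant $A$, and the valuations are i.i.d.\ from any MHR distribution, then $\Rev\ge\kappa\cdot\SW$.
\end{theorem}

\subsection{A potential that survives resale}

Fix $\beta\in(0,1)$. For $\eta\in(0,1]$ and a nonnegative random variable $W$, define
\begin{equation}\label{eq:Phi}
\Phi_\eta(W)=\int_0^\infty\min\Big\{1,\frac{Q_W(y)}{\eta}\Big\}^{\beta}\dd y=\E\big[V_W(\eta U^{1/\beta})\big],
\end{equation}
where $U$ is uniform on $(0,1)$. The two expressions agree because $V_W(q)\ge y$ if and only if $q\le Q_W(y)$. Thus $\Phi_\eta(W)$ is an average of the prices that sell with probability below $\eta$. It is non-increasing in $\eta$, non-decreasing in $W$, and at least $V_W(\eta)$.

\begin{lemma}[One markup]\label{lem:markup}
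Let $\lambda=(1-\beta)^{1/\beta}$. Every nonnegative $W$ with finite mean and virtual valuation $\psi$ satisfies
\[
\Phi_{\lambda\eta}(\psi(W))\ge\Phi_\eta(W)\qquad\text{for all }\eta\in(0,1].
\]
\end{lemma}

\begin{proof}
Write $V=V_{\psi(W)}$. This function is non-increasing, and $V(U)$ has the law of $\psi(W)$. Fix $q$ and put $c=V(q)$. By Lemma~\ref{lem:vv}(a),
\[
\int_0^qV(t)\dd t=cq+\E(\psi(W)-c)^+=cq+\Pi_W(c)\ge qV_W(q).
\]
Equivalently, $V_W(q)\le\E[V(qU')]$ for a uniform $U'$ independent of $U$. Let $Y=\eta U^{1/\beta}$. Then $\Phi_\eta(W)\le\E[V(YU')]$. Since $\E[(U')^{-\beta}]=1/(1-\beta)=\lambda^{-\beta}$, we have for all $t>0$
\[
\Pr[YU'\le t]=\E\Big[\min\Big\{1,\frac t{\eta U'}\Big\}^\beta\Big]\le\min\Big\{1,\frac t{\lambda\eta}\Big\}^\beta=\Pr[\lambda Y\le t].
\]
So $YU'$ stochastically dominates $\lambda Y$, and $\E[V(YU')]\le\E[V(\lambda Y)]=\Phi_{\lambda\eta}(\psi(W))$.
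\end{proof}

\paragraph{Discussion.}
A reseller multiplies the relevant quantile by a uniform random variable, whose logarithm has mean $-1$. A level of branching multiplies a small quantile by about $b$. The logarithm of the quantile therefore has drift $\ln b-1$, which is the source of the threshold. The factor $1/\lambda$ is the constant of Hardy's inequality with exponent $1/\beta$, and it tends to Carleman's constant $e$ as $\beta\to0$~\cite{hlp}.

\medskip
Fix also $\delta\in(0,1/\Delta)$, and put $\mu=(1-\Delta\delta)\lambda$. Note that $\mu\to1/e$ as $\beta,\delta\to0$.

\begin{lemma}[One level]\label{lem:level}
Let $i$ be a node. Let $\eta_j\in[0,\delta]$ for $j\in\ch(i)$, not all zero, and let $\eta=\mu\sum_j\rho_j\eta_j$. Then
\[
\Phi_\eta(W_i)\ge\min_{j:\,\eta_j>0}\Phi_{\eta_j}(W_j).
\]
\end{lemma}

\begin{proof}
We have $\eta\le\Delta\delta<1$. Ignore the children with $\eta_j=0$. Fix a price $y$ and put $q_j=\min\{Q_{\psi_j(W_j)}(y),\lambda\eta_j\}$. The sum $S=\sum_{j\in r_i}q_j$ is at most $\Delta\delta$. By independence,
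\[
Q_{W_i}(y)\ge\E\Big[1-\prod_{j\in r_i}(1-q_j)\Big]\ge\E[S(1-S)]\ge(1-\Delta\delta)\sum_j\rho_jq_j .
\]
With the weights $\alpha_j=\rho_j\eta_j/\sum_k\rho_k\eta_k$, this says that $Q_{W_i}(y)/\eta\ge\sum_j\alpha_jq_j/(\lambda\eta_j)$. The right side is at most $1$. By concavity of $t\mapsto t^\beta$,
\[
\min\Big\{1,\frac{Q_{W_i}(y)}\eta\Big\}^\beta\ge\sum_j\alpha_j\Big(\frac{q_j}{\lambda\eta_j}\Big)^\beta .
\]
Integrating over $y$ gives $\Phi_\eta(W_i)\ge\sum_j\alpha_j\Phi_{\lambda\eta_j}(\psi_j(W_j))$. Now apply Lemma~\ref{lem:markup} to each term.
\end{proof}

\subsection{Proof of the constant share}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Choose $\beta$ and $\delta$ so small that $\gamma:=b\mu>1$. Put $\eta_i=\delta\omega_i\mu^{-|i|}/A$. Then $\eta_i\le\delta\gamma^{-|i|}$, and $\eta_i=\mu\sum_j\rho_j\eta_j$ whenever $|i|<d$. Let $\eta=\eta_s=\delta/A$ and $x=V_F(\gamma^{-d})>0$. Applying Lemma~\ref{lem:level} level by level gives
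\begin{equation}\label{eq:cert}
\Phi_\eta(W_s)\ge\min_{|j|=d,\ \eta_j>0}\Phi_{\eta_j}(v_j)\ge x .
\end{equation}

We next show that very high prices contribute little to $\Phi_\eta$. Choose $C\ge1$, depending only on $\beta,\gamma,\Delta$ and $\eta$, such that
\[
2\Delta\gamma^{-C}\le1\qquad\text{and}\qquad\int_C^\infty(2\Delta\gamma^{-t}/\eta)^\beta\dd t\le\tfrac12 .
\]
Let $Y$ be any nonnegative random variable bounded by the maximum of $(2\Delta)^d$ draws from $F$. By \eqref{eq:mhr}, $Q_Y(tx)\le(2\Delta\gamma^{-t})^d\le2\Delta\gamma^{-t}$ for $t\ge C$. Hence
\begin{equation}\label{eq:tail}
\int_{Cx}^\infty Q_Y(y)\dd y\le\int_{Cx}^\infty\Big(\frac{Q_Y(y)}{\eta}\Big)^\beta\dd y\le\frac x2 .
\end{equation}
At most $(2\Delta)^d$ agents are reached, so \eqref{eq:tail} applies to $W_s$ and to the highest valuation. The second case gives $\SW\le(C+\frac12)x$. The first case, together with \eqref{eq:cert} and H\"older's inequality, gives
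\[
\frac x2\le\eta^{-\beta}\int_0^{Cx}Q_{W_s}(y)^\beta\dd y\le\eta^{-\beta}(Cx)^{1-\beta}\,\Rev^{\,\beta}.
\]
Thus $\Rev\ge\eta\,(2C^{1-\beta})^{-1/\beta}x$, and the theorem follows.
\end{proof}

\section{Revenue Below the Threshold}\label{sec:below}

For $\xi<1$, the \emph{generalized Pareto} distribution $F_\xi$ on the nonnegative reals has the survival function $S_\xi(y)=(1+\xi y)^{-1/\xi}$. For $\xi<0$ its support ends at $\bar v=-1/\xi$, and $S_\xi=0$ beyond this point. The inverse of $S_\xi$ is $y_\xi(z)=(z^{-\xi}-1)/\xi$. Put
\[
b_\xi=(1-\xi)^{-1/\xi}.
\]
At $\xi=0$ all formulas are read as limits. Then $F_0$ is the exponential distribution and $b_0=e$. Also, $F_{-1}$ is uniform on $[0,1]$ and $b_{-1}=2$. The distribution $F_\xi$ is MHR for $\xi\le0$.

Define the \emph{discounted size} of a branch by
\[
Z_i=\one\{i\ne s\}+\frac1{b_\xi}\sum_{j\in\ch(i)}\rho_jZ_j,\qquad\text{and let}\quad\bar Z_i=\max_{j\in B_i}Z_j\ge1 .
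\]
So $Z_i$ is the expected number of agents reached from $i$, where an agent at distance $k$ has the weight $b_\xi^{-k}$.

\begin{theorem}[Discounted demand]\label{thm:law}
For every $\xi<1$ there is a constant $K\ge4$ with the following property. If the valuations are i.i.d.\ from $F_\xi$, then for every network prior, every node $i$, and every price $y$ with $S_\xi(y)\le1/(K\Delta\bar Z_i)$,
\[
\tfrac12\,Z_iS_\xi(y)\le Q_{W_i}(y)\le2\,Z_iS_\xi(y).
\]
\end{theorem}

A bound on the demand alone cannot be carried through the induction, since the virtual valuation depends on its derivative. We therefore control the whole power series of the demand. This suffices because a monopolist with a high cost chooses an even higher price, where the series converges faster.

\begin{proof}
Put $R=1/(K\Delta\bar Z_i)$. We work in the Banach algebra of real power series $f(z)=\sum_{k\ge0}f_kz^k$ with the norm $\|f\|=\sum_k|f_k|R^k$. Call a random variable $W$ \emph{$(Z,\varepsilon)$-tame} if there is an $f$ with $f(0)=0$ and $\|f\|\le\varepsilon$ such that
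\[
Q_W(y)=Z\,z\,e^{f(z)}\qquad\text{whenever }z=S_\xi(y)\le R .
\]
We show that $W_j$ is $(Z_j,\varepsilon)$-tame for all $j\in B_i$, for a small $\varepsilon\le\ln2$ that depends only on $\xi$. This implies the theorem. All implied constants below depend only on $\xi$.

\smallskip
\emph{Part 1: constants.} Let $a=1/(1-\xi)$. We claim that $1+a<b_\xi$. We have $\ln b_\xi=a\ln a/(a-1)$. If $a\le1$, this is at least $a>\ln(1+a)$. If $a>1$, it equals $\ln a+\ln a/(a-1)$, which is at least $\ln a+1/a>\ln(1+a)$. So we can fix $\sigma>0$ and $\kappa<1$ such that $\nu:=e^\sigma/b_\xi$ satisfies $(1+a)\nu<\kappa$.

\smallskip
\emph{Part 2: for small $\varepsilon$, if $W$ is $(Z,\varepsilon)$-tame, then $\psi(W)$ is $(Z/b_\xi,\kappa\varepsilon)$-tame.}
Consider a cost $c=y_\xi(w)$ with $0<w\le R$. The prices that are at least $c$ and have positive demand are $y_\xi(wu)$ with $0<u\le1$. Since $y_\xi(wu)-y_\xi(w)=w^{-\xi}y_\xi(u)$, the profit at such a price is
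\[
Zw^{1-\xi}\cdot u\,y_\xi(u)\cdot e^{f(wu)} .
\]
The function $u\,y_\xi(u)$ is strictly concave, vanishes at both ends of $[0,1]$, and is maximized at $u=1/b_\xi$. Write $u=e^h/b_\xi$. Since $|f(wu)|\le\varepsilon$, for small $\varepsilon$ every maximizer of the profit has $|h|<\sigma$. With $D(z)=zf'(z)$, its first-order condition is $1+D(wu)=\xi/(1-u^\xi)$. This is equivalent to
\begin{equation}\label{eq:foc}
h=H\big(D(we^h/b_\xi)\big),\qquad\text{where}\quad H(t)=\frac1\xi\ln\frac{1-\xi/(1+t)}{1-\xi}.
\end{equation}
For $\xi=0$ we have $H(t)=t/(1+t)$. In all cases $H$ is analytic near $0$, and $H(t)=at+O(t^2)$.

We solve \eqref{eq:foc} for $h$ as a power series in $w$. For $\|h\|\le\sigma$, the series $z_h(w)=we^{h(w)}/b_\xi$ has norm at most $\nu R$. Hence, for $\|h\|,\|\tilde h\|\le\sigma$,
\begin{align*}
\|D\circ z_h\|&\le\sum_{k\ge1}k\nu^k|f_k|R^k=O(\varepsilon),\\
\|D\circ z_h-D\circ z_{\tilde h}\|&\le\sum_{k\ge1}k^2\nu^k|f_k|R^k\,\|h-\tilde h\|=O(\varepsilon)\|h-\tilde h\| .
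\end{align*}
The second line uses $\|e^{kh}-e^{k\tilde h}\|\le ke^{k\sigma}\|h-\tilde h\|$. For small $\varepsilon$, the map $h\mapsto H(D\circ z_h)$ is thus a contraction of the ball $\|h\|\le\sigma$. Let $h$ be its fixed point. Then $h(0)=0$.

The same estimates for real numbers show that, for each $w$, equation \eqref{eq:foc} has only one solution in $[-\sigma,\sigma]$. This solution must be $h(w)$. So the monopoly price is $m(c)=y_\xi(z_h(w))$, and Lemma~\ref{lem:vv}(a) gives
\[
Q_{\psi(W)}(c)=\frac Z{b_\xi}\,w\,e^{\tilde f(w)},\qquad\text{where}\quad\tilde f=h+f\circ z_h .
\]
If $S_\xi(c)=0$, both sides vanish. We have $\tilde f(0)=0$ and $\|h-aD\circ z_h\|=O(\varepsilon^2)$. Since $(1+ak)\nu^k\le((1+a)\nu)^k\le(1+a)\nu$ for $k\ge1$,
\[
\|\tilde f\|\le\sum_{k\ge1}(1+ak)\nu^k|f_k|R^k+O(\varepsilon^2)\le(1+a)\nu\varepsilon+O(\varepsilon^2)\le\kappa\varepsilon
\]
for small $\varepsilon$.

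\smallskip
\emph{Part 3: the induction.} A leaf is $(1,0)$-tame. Let $\ell\in B_i$ be a node whose children $j$ are $(Z_j,\varepsilon)$-tame. By Part 2, the demand of $\psi_j(W_j)$ is $q_j=(Z_j/b_\xi)ze^{\tilde f_j}$ with $\|\tilde f_j\|\le\kappa\varepsilon$. The own valuation of $\ell$ has the demand $q_0=z$, or $q_0=0$ if $\ell=s$. Put $\tilde f_0=0$. By independence,
\[
Q_{W_\ell}=\E\Big[1-\prod_{j\in r_\ell\cup\{0\}}(1-q_j)\Big]=q_0+\sum_{j\in\ch(\ell)}\rho_jq_j+\Gamma,
\]
where the remainder $\Gamma$ is divisible by $z^2$. Let $S=\sum_{j\in r_\ell\cup\{0\}}\|q_j\|$. Then $S\le2R(1+\Delta\bar Z_i)\le4/K\le1$ and $\E[S]\le2RZ_\ell$. Therefore
\[
\|\Gamma\|\le\E[e^S-1-S]\le\E[S^2]\le8RZ_\ell/K .
\]
By the definition of $Z_\ell$, the series $Q_{W_\ell}/(Z_\ell z)$ is a convex combination of the $e^{\tilde f_j}$, plus $\Gamma/(Z_\ell z)$. So it equals $1+g$, where $g(0)=0$ and $\|g\|\le e^{\kappa\varepsilon}-1+8/K$. Choose first $\varepsilon$ small and then $K$ large. Then $\|\ln(1+g)\|\le-\ln(1-\|g\|)\le\varepsilon$, and $W_\ell$ is $(Z_\ell,\varepsilon)$-tame.
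\end{proof}

\begin{corollary}[Bounded revenue below the threshold]\label{cor:below}
Let the valuations be i.i.d.\ from $F_\xi$, and let $\E|r_i|\le b<b_\xi$ for every node $i$. There is a constant $C$, depending only on $\xi$, $b$ and $\Delta$, such that the revenue of every resale-proof diffusion auction is at most $C$ if $\xi\ge0$, and at most $\bar v-1/C$ if $\xi<0$.
\end{corollary}

\begin{proof}
Every $Z_i$ is at most $Z:=1/(1-b/b_\xi)$. Let $y_0=y_\xi(1/(K\Delta Z))$. By Theorem~\ref{thm:law}, $Q_{W_s}(y)\le2ZS_\xi(y)\le1/2$ for all $y\ge y_0$. Hence $\Rev\le y_0+2Z\int_{y_0}^\infty S_\xi(y)\dd y$, which is finite. For $\xi<0$ we get $\Rev\le(y_0+\bar v)/2$, where $y_0<\bar v$. Theorem~\ref{thm:opt} extends these bounds to all resale-proof auctions.
\end{proof}

The distributions $F_\xi$ are regular, and $b_\xi\to\infty$ as $\xi\to1$. So no fixed rate of spread makes Theorem~\ref{thm:above} true for all regular distributions, and an assumption on the tail is needed.

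\section{The Seller's Share on Galton--Watson Trees}\label{sec:share}

In this section, the base tree is the complete $\Delta$-ary tree of depth $d$. Each node of depth less than $d$ draws its number of neighbors from a fixed distribution on $\{1,\dots,\Delta\}$ with mean $b>1$, and its neighbors are a uniformly random set of children of that size. In particular, there are no dead ends. The valuations are i.i.d.\ from $F$. We write $\Rev_d$ and $\SW_d$ to show the depth.

\begin{theorem}[Exact share]\label{thm:share}
\leavevmode
\begin{enumerate}[(a)]
\item Let $b>e$ and $\varepsilon\in(0,1)$. There is a constant $C'$, depending only on $\varepsilon$ and the offspring distribution, such that for every MHR distribution $F$ and every $D\ge2$,
\[
\Rev_d\ge\Big(1-\frac1{\ln b}-\varepsilon\Big)\SW_d
\]
for all but at most $C'\ln D$ of the depths $d\le D$.
\item If $F=F_0$ is exponential, then $\SW_d\sim d\ln b$ as $d\to\infty$, and
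\[
\Rev_d=O(1)\ \text{ if }b<e,\qquad\Rev_d\sim\ln d\ \text{ if }b=e,\qquad\Rev_d\sim(\ln b-1)\,d\ \text{ if }b>e .
\]
\item If $F$ has bounded support and positive mean, and $b>e$, then $\Rev_d/\SW_d\to1$. If $F=F_\xi$ with $\xi<0$, then $\Rev_d/\SW_d\to1$ if and only if $b\ge b_\xi$.
\end{enumerate}
\end{theorem}

Let $W^{(n)}$ be the resale value of an agent with $n$ levels below her. At depth $d$, the variable $W_s$ has the law of $W^{(d)}$ with the own valuation left out of the maximum \eqref{eq:W}.

We need one more tool. If the demand is bounded away from zero at a price $z$ and has almost no tail beyond $z$, then a reseller has almost no room for a markup. A few more levels of competition then let the seller collect nearly all of $z$.

\begin{lemma}[Amplification]\label{lem:amp}
For $\alpha,\varepsilon\in(0,1)$ there are $k\ge1$ and $\varepsilon'>0$, independent of $F$, $n$ and $z>0$, such that
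\[
\Pr[W^{(n)}\ge z]\ge\alpha\quad\text{and}\quad\E(W^{(n)}-z)^+\le\varepsilon'z\qquad\text{imply}\qquad\Rev_{n+k}\ge(1-\varepsilon)z .
\]
\end{lemma}

\begin{proof}
Let $G(q)=1-\E(1-q)^{|r_s|}$. This function is continuous and increasing, and $G(q)>q$ on $(0,1)$. Choose $k$ so that the $k$-th iterate of $G$ at $\alpha$ exceeds $1-\varepsilon/2$. By continuity, the same holds for the map $q\mapsto G((q-2\zeta)^+)$ for some $\zeta\in(0,\varepsilon/2)$. Put $\varepsilon'=\zeta^{k+1}/(2\Delta)^k$.

For $j\le k$, the variable $W^{(n+j)}$ is bounded by the maximum of at most $(2\Delta)^k$ variables, each of which is a valuation or a copy of $W^{(n)}$. A valuation is stochastically smaller than $W^{(n)}$. Hence $\E(W^{(n+j)}-z)^+\le\zeta^{k+1}z$.

Let $t_0=0$ and $t_j=\zeta^{k+1-j}$ for $1\le j\le k$. For $j<k$, let $q_j=\Pr[W^{(n+j)}\ge(1-t_j)z]$. Let $q_k=\Pr[W_s\ge(1-t_k)z]$ in the tree of depth $n+k$. For $j<k$, put $W=W^{(n+j)}$ and $c=(1-t_{j+1})z$. Lemma~\ref{lem:vv}(a) and $\psi(W)\le W$ give
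\[
(t_{j+1}-t_j)\,z\,q_j\le\Pi_W(c)=\E(\psi(W)-c)^+\le t_{j+1}z\,Q_{\psi(W)}(c)+\zeta^{k+1}z .
\]
Dividing by $t_{j+1}z$ yields $Q_{\psi(W)}(c)\ge q_j-2\zeta$. Therefore $q_{j+1}\ge G((q_j-2\zeta)^+)$. It follows that $q_k\ge1-\varepsilon/2$, and $\Rev_{n+k}\ge(1-\zeta)zq_k\ge(1-\varepsilon)z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
We begin with two estimates. The first is for MHR $F$. Let $L_d=V_F(b^{-d})$. The expected number of reached agents is at most $b^{d+1}/(b-1)$. By \eqref{eq:mhr} and a union bound,
\begin{equation}\label{eq:SW}
\SW_d\le L_d\Big(1+\frac b{b-1}\int_1^\infty b^{d(1-t)}\dd t\Big)=\big(1+O(1/d)\big)L_d .
\end{equation}
The second is for $b>e$ and any $F$. Choose $\beta$ and $\delta$ with $\gamma=b\mu>1$. Lemma~\ref{lem:level} gives $\Phi_\eta(W^{(n+1)})\ge\Phi_{\eta/\gamma}(W^{(n)})$ for all $\eta\le\delta$. So the numbers $a_n=\Phi_\delta(W^{(n)})$ satisfy
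\begin{equation}\label{eq:an}
a_{n+1}\ge\Phi_{\delta/\gamma}(W^{(n)})\ge a_n\qquad\text{and}\qquad a_n\ge V_F(\gamma^{-n}).
\end{equation}

\emph{Part (a).} Take $\beta$ and $\delta$ so small that also $\ln\gamma/\ln b\ge1-1/\ln b-\varepsilon/2$. Let $k$ and $\varepsilon'$ be given by Lemma~\ref{lem:amp} for $\alpha=\delta/\gamma$ and accuracy $\varepsilon/8$. Choose $\zeta\in(0,\varepsilon/8)$ with $\zeta/(1-\zeta)\le\varepsilon'$. Call $n\ge1$ \emph{good} if
\[
a_{n+1}\le\big(1+\zeta(\gamma^\beta-1)\big)a_n .
\]
We show that almost all $n$ are good. Apply \eqref{eq:tail} with $\eta=\delta$, $d=n$ and $Y=W^{(n)}$, and then \eqref{eq:mhr}. This gives
\[
a_n\le(C+\tfrac12)V_F(\gamma^{-n})\le(C+\tfrac12)\,n\,V_F(1/\gamma)\le(C+\tfrac12)\,n\,a_1 .
\]
The sequence $a_n$ is positive and non-decreasing, and it grows by a fixed factor at every $n$ that is not good. So only $O(\ln D)$ of the $n\le D$ are not good, with a constant that does not depend on $F$.

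Let $n$ be good. Write $Q$ for the demand of $W^{(n)}$, and put $z=V_{W^{(n)}}(\delta/\gamma)$. Then $Q(z)\ge\delta/\gamma$, and $Q(y)<\delta/\gamma$ for $y>z$. By \eqref{eq:Phi} and \eqref{eq:an},
\[
\zeta(\gamma^\beta-1)a_n\ge\Phi_{\delta/\gamma}(W^{(n)})-\Phi_\delta(W^{(n)})\ge(\gamma^\beta-1)\int_z^\infty\Big(\frac{Q(y)}\delta\Big)^\beta\dd y .
\]
The last integral is therefore at most $\zeta a_n$. This has two consequences. First, $a_n\le z+\zeta a_n$, so $z\ge(1-\zeta)a_n$. Second, $\E(W^{(n)}-z)^+\le\zeta a_n\le\varepsilon'z$. Let $d=n+k$. Lemma~\ref{lem:amp}, \eqref{eq:an} and \eqref{eq:mhr} give
\[
\Rev_d\ge(1-\varepsilon/8)^2\,V_F(\gamma^{-n})\ge(1-\varepsilon/4)\,\frac{n\ln\gamma}{d\ln b}\,L_d .
\]
By \eqref{eq:SW}, the claimed bound holds at $d=n+k$ for all good $n$ above a constant.

\smallskip
\emph{Part (b).} The number of reached agents at depth $d$, divided by $b^d$, converges almost surely to a positive limit. This is the Kesten--Stigum theorem~\cite{ks} for a bounded offspring distribution with no extinction. The expected maximum of $N$ exponentials is at least $\ln N$. Together with \eqref{eq:SW}, this gives $\SW_d\sim d\ln b$.

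The case $b<e$ is Corollary~\ref{cor:below}. For the other cases, and for use in Part (c), let $F=F_\xi$ with $\xi\le0$ and $b\ge b_\xi$. An agent with $n$ levels below her has
\[
Z_i=\bar Z_i=Z^{(n)}:=\sum_{j=0}^n(b/b_\xi)^j\longrightarrow\infty .
\]
Put $z_n=y_\xi(1/(K\Delta Z^{(n)}))$. Theorem~\ref{thm:law} gives $\Pr[W^{(n)}\ge z_n]\ge1/(2K\Delta)$. If $\xi=0$, it also gives $\E(W^{(n)}-z_n)^+\le2/(K\Delta)\le1$, while $z_n\to\infty$. If $\xi<0$, then $\E(W^{(n)}-z_n)^+\le\bar v-z_n\to0$. In both cases Lemma~\ref{lem:amp} shows that for every $\varepsilon$ there is a $k$ with
\begin{equation}\label{eq:gpdlow}
\Rev_{n+k}\ge(1-\varepsilon)z_n\qquad\text{for all large }n .
\end{equation}
For $\xi=0$ we have $z_n=\ln Z^{(n)}+O(1)$ and $\Rev_d\le\E[W^{(d)}]\le z_d+1$. Hence $\Rev_d\sim\ln Z^{(d)}$. This is asymptotic to $\ln d$ if $b=e$, and to $(\ln b-1)d$ if $b>e$.

\smallskip
\emph{Part (c).} Let $\bar v$ be the top of the support of $F$. Then $\SW_d\to\bar v$, since at least $d$ agents are reached. Let $b>e$. By \eqref{eq:an}, $a_n\to\bar v$. Fix $z<\bar v$. If $\Pr[W^{(n)}\ge z]<\delta/2$, then $a_n\le z+2^{-\beta}(\bar v-z)<\bar v$, which fails for all large $n$. Moreover, $\E(W^{(n)}-z)^+\le\bar v-z$. Lemma~\ref{lem:amp} with $\alpha=\delta/2$ and $z$ close to $\bar v$ now gives $\Rev_d\to\bar v$.

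For $F=F_\xi$ with $\xi<0$ and $b\ge b_\xi$, the same conclusion follows from \eqref{eq:gpdlow}. For $b<b_\xi$, it fails by Corollary~\ref{cor:below}.
\end{proof}

\paragraph{Discussion.}
The loss in part (b) is due to resale alone. Suppose that agents can only misreport and withhold invitations. Offer the item at the price $(1-\varepsilon)d\ln b$ to one agent at a time, in a fixed order of increasing depth. This is truthful in dominant strategies, because an agent's invitations affect only agents who come after her. It earns $(1-\varepsilon-o(1))\SW_d$ for every $b>1$. With resale, the optimal revenue on a binary tree is bounded, while on a ternary tree it grows linearly in the depth.

The constant $e$ is also the right one for bounded valuations. Since $b_\xi\to e$ as $\xi\uparrow0$, for every $b<e$ there is a bounded MHR distribution for which the seller's share does not tend to $1$.

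\section{Summary and Plans of Extension}

We studied a single-item auction on a tree in which every agent may resell to the buyers behind her. For independent types, the optimal resale-proof mechanism is a referral auction with iterated virtual valuations. For i.i.d.\ MHR valuations and bounded degrees, its revenue keeps pace with the highest valuation in the network when the network spreads at a rate above $e$. Below that rate, it can stay bounded however large the network is.

Three questions remain. First, our networks are trees. With cycles, intermediaries compete for the same buyers, and we do not know the optimal mechanism. Second, Theorem~\ref{thm:share}(a) leaves $O(\log D)$ exceptional depths, at which we prove only the constant of Theorem~\ref{thm:above}. Third, our optimality result is for Bayesian mechanisms that withstand resale. It does not settle the question of~\cite{bddn} about the optimal truthful auction on a general network when resale is impossible.

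\begin{thebibliography}{99}
\small
\bibitem{abgp} G. Aggarwal, K. Bhawalkar, G. Guruganesh, and A. Perlroth. Maximizing revenue in the presence of intermediaries. In \emph{ITCS}, 2022. arXiv:2111.10472.
\bibitem{bcg} S. R. Balseiro, O. Candogan, and H. Gurkan. Multistage intermediation in display advertising. \emph{Manufacturing \& Service Operations Management}, 23(3), 2021.
\bibitem{bpw} B. D. Bernheim, B. Peleg, and M. D. Whinston. Coalition-proof Nash equilibria I: Concepts. \emph{Journal of Economic Theory}, 42(1), 1987.
\bibitem{bddn} R. Bhattacharya, P. Dave, P. Dey, and S. Nath. Optimal referral auction design. arXiv:2208.09326, 2022.
\bibitem{br} J. Bulow and J. Roberts. The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97(5), 1989.
\bibitem{cebrian} M. Cebrian, L. Coviello, A. Vattani, and P. Voulgaris. Finding red balloons with split contracts: Robustness to individuals' selfishness. In \emph{STOC}, 2012.
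\bibitem{chen} H. Chen, X. Deng, Y. Wang, Y. Wu, and D. Zhao. Sybil-proof diffusion auction in social networks. In \emph{AAMAS}, 2023.
\bibitem{flm} A. Faure-Grimaud, J.-J. Laffont, and D. Martimort. Collusion, delegation and supervision with soft information. \emph{Review of Economic Studies}, 70(2), 2003.
\bibitem{feldman} J. Feldman, V. Mirrokni, S. Muthukrishnan, and M. M. Pai. Auctions with intermediaries. In \emph{ACM EC}, 2010.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya. \emph{Inequalities}. Cambridge University Press, 1934.
\bibitem{huang} Y. Huang, D. Hao, Z. Fan, Y. Guo, and B. Li. Approximate revenue maximization for diffusion auctions. arXiv:2507.14470, 2025.
\bibitem{ks} H. Kesten and B. P. Stigum. A limit theorem for multidimensional Galton--Watson processes. \emph{Annals of Mathematical Statistics}, 37(5), 1966.
\bibitem{kr} J. Kleinberg and P. Raghavan. Query incentive networks. In \emph{FOCS}, 2005.
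\bibitem{li20} B. Li, D. Hao, and D. Zhao. Incentive-compatible diffusion auctions. In \emph{IJCAI}, 2020.
\bibitem{li17} B. Li, D. Hao, D. Zhao, and T. Zhou. Mechanism design in social networks. In \emph{AAAI}, 2017.
\bibitem{liu} J. Liu, A. Rubinstein, E. N. Tas, S. M. Weinberg, and Q. Zhang. Single-item auctions with a monopolist intermediary. arXiv:2605.21934, 2026.
\bibitem{lyons} R. Lyons. Random walks and percolation on trees. \emph{Annals of Probability}, 18(3), 1990.
\bibitem{manea} M. Manea. Intermediation and resale in networks. \emph{Journal of Political Economy}, 126(3), 2018.
\bibitem{mm} R. P. McAfee and J. McMillan. Organizational diseconomies of scale. \emph{Journal of Economics \& Management Strategy}, 4(3), 1995.
\bibitem{mt} D. Mookherjee and M. Tsumagari. The organization of supplier networks: Effects of delegation and intermediation. \emph{Econometrica}, 72(4), 2004.
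\bibitem{myerson} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
\bibitem{pdm} X. Zhang, Z. Li, Y. Cao, Y. Huang, and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.
\bibitem{zzz} Y. Zhang, S. Zheng, and D. Zhao. Optimal diffusion auctions. arXiv:2302.02580, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Derivation of the virtual valuation}

We prove Lemma~\ref{lem:vv}. Write $Q=Q_W$ and $\Pi=\Pi_W$, and let $\bar w\le\infty$ be the essential supremum of $W$. The profit $(y-c)Q(y)$ is upper semicontinuous on $y\ge c$, and it tends to $0$ as $y\to\infty$ because $W$ has a finite mean. So the least maximizer $m(c)$ exists. We have $\Pi(c)>0$ if and only if $c<\bar w$, and in that case $c<m(c)\le\bar w$.

\emph{The price $m$ is non-decreasing.} It suffices to consider $c<c'<\bar w$. Let $y=m(c)$ and $y'=m(c')$. Adding the two optimality inequalities gives $(c'-c)(Q(y)-Q(y'))\ge0$. If $y>y'$, then $Q(y)=Q(y')>0$, and $y$ would earn more than $y'$ at the cost $c'$. So $y\le y'$.

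\emph{The price $m$ is left-continuous.} Let $c_n\uparrow c<\bar w$. The limit of $m(c_n)$ is at most $m(c)$. It is a maximizer at $c$ by upper semicontinuity, so it equals $m(c)$. For $c\ge\bar w$, the claim follows from $c_n\le m(c_n)\le c$.

Consequently,
\begin{equation}\label{eq:galois}
\psi(w)\ge c\iff w\ge m(c)\qquad\text{for all }c>0 .
\end{equation}
The function $\psi$ is non-decreasing by definition, and $\psi(w)\le w$ because $m(c)\ge c$.

\emph{Part (a).} The first claim is \eqref{eq:galois}. The function $\Pi$ is convex and $1$-Lipschitz, it tends to $0$, and its derivative is $-Q(m(c))$ for almost every $c$. Hence
\[
\Pi(c)=\int_c^\infty Q(m(t))\dd t=\int_c^\infty\Pr[\psi(W)\ge t]\dd t=\E(\psi(W)-c)^+ .
\]

\emph{Part (b).} Let $c=\psi(t)\le t$. Then $\psi(W)\ge c$ when $W\ge t$, and $\psi(W)\le c$ otherwise. So
\[
\E[(\psi(W)-c)\one\{W\ge t\}]=\E(\psi(W)-c)^+=\Pi(c)\ge(t-c)Q(t),
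\]
which rearranges to the claim.

\emph{Part (c).} The case of an empty ray is trivial. If $J=[c,\infty)$ with $c>0$, then $I=[m(c),\infty)$ by \eqref{eq:galois}, and
\[
\E[\psi(W)\one\{W\in I\}]=\Pi(c)+c\,Q(m(c))=m(c)\,Q(m(c)).
\]
If $J=(c,\infty)$, apply this identity to $[c',\infty)$ and let $c'\downarrow c$. The sets $[m(c'),\infty)$ increase to $I$, and $m(c')$ decreases to $\inf I$. Monotone convergence completes the proof. \qed

\end{document}
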